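# On the Cost of Moving a Few Tiles in Generalized Sliding-Tile Puzzles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized sliding-tile puzzle (GSTP), $k$ escorts (empty cells) serve an otherwise full board, and each escort can advance a straight train of tiles by one cell per time step. We study $m\times m$ boards on which only $r$ tiles must be relocated. We give a polynomial-time algorithm that solves every feasible instance with makespan $O(m+F/k)$, where $F=(m+r)\log r/\log(2+r/m)$.

For $k\le m$, $3\le r\le m^2/2$ and fixed $\varepsilon>0$, this is worst-case optimal up to a constant factor when $r=O(m)$ or $r\ge m\log^\varepsilon m$, and up to $O(\log\log m)$ in between. When $r=O(m)$ or $r\ge m^{1+\varepsilon}$, it is also optimal on random instances, with probability tending to one as $r$ grows. This closes, in two dimensions, the logarithmic gap left by Gozon and Yu. The main step shows that $r$ scattered tiles need $\Omega(m\log r)$ escort moves, whereas distance and counting arguments give only $\Omega(m+r)$. For $k\le\sqrt r$ and $r\le m$, we also determine the whole trade-off between makespan and total distance on random instances, up to constant factors.

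## 1 Introduction

A player of the $15$-puzzle can push several tiles of a row toward the empty square in one motion. The *generalized sliding-tile puzzle* (GSTP) of Gozon and Yu (2024a) counts such a push as one time step and allows many empty squares, called *escorts*, to work at once. A tile may follow another closely only if both move in the same direction. This *corner-following constraint* (CFC) holds for square loads in dense warehouses and automated garages (Guo and Yu 2023).

Gozon and Yu showed that rearranging an entire random $m\times m$ board with $k\le m$ escorts takes $\Theta(m^2/k)$ steps. A garage, however, seldom needs to move every car. It needs to fetch or re-park $r$ cars scattered among many others. A single move can advance several of them if they share a row or column, but aligning them also takes moves.

Gozon and Yu (2024b) took up this question. For $r=\Theta(m^\rho)$ with $0<\rho<2$, they placed the makespan between $\Omega(m+r/k)$ and $O(m\log m+r\log m/k)$. We show that alignment has an unavoidable cost, so that the lower bound is not tight in general. Neither is the upper bound. Our main contributions, all for square boards, are as follows.

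- **A logarithmic lower bound.** If $r$ well-scattered tiles must each travel distance $\Omega(m)$, every plan makes $\Omega(r+m\log r)$ escort moves (Theorem 4.1). This applies to random instances with high probability. A second argument gives a stronger worst-case bound when $r$ is slightly larger than $m$ (Theorem 4.3).
- **A matching algorithm.** Every feasible instance with $r$ marked tiles can be solved with makespan $O(m+F/k)$ (Theorem 5.1), where
$$F=F(m,r)=\frac{(m+r)\log r}{\log(2+r/m)}.$$
Table 1 shows where the bounds match. In particular, for $r=\Theta(m^\rho)$ with $0<\rho\le1$, $\Theta(\log m)$ escorts are necessary and sufficient to guarantee makespan $O(m)$.
- **The trade-off between time and distance.** For random instances with $k\le\sqrt r$ and $r\le m$, the least total distance at an attainable makespan $T$ is
$$rm+m^2\log^+\frac{m\sqrt r}{kT},$$
up to constant factors in both objectives (Theorems 4.1 and 5.2). With one escort and $r=\lfloor m^{2/3}\rfloor$, every plan misses one of the two optima by a factor $\Omega(m^{1/3}/\log m)$.

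| Marked tiles | Optimal makespan | Lower bound holds |
|---|---|---|
| $r=O(m)$ | $\Theta\left(m+\frac{m\log r}{k}\right)$ | on random instances |
| $m<r<m\log^\varepsilon m$ | $m+F/k$, within $O(\log\log m)$ | in the worst case |
| $m\log^\varepsilon m\le r\le m^{1+\varepsilon}$ | $\Theta\left(m+\frac{r\log m}{k\log(r/m)}\right)$ | in the worst case |
| $m^{1+\varepsilon}\le r\le m^2/2$ | $\Theta\left(m+\frac rk\right)$ | on random instances |

*Table 1: Bounds for $k\le m$ escorts and fixed $0<\varepsilon<1/2$. The upper bounds hold for every feasible instance.*

## 2 Related Work

For the $(m^2-1)$-puzzle with single-tile moves, feasibility is a matter of parity (Wilson 1974), shortest solutions are NP-hard to find (Ratner and Warmuth 1990), and the worst case takes $\Theta(m^3)$ moves (Parberry 1995). Alpert (2017) studied puzzles with many holes.

Without CFC, makespan on grids can be approximated within a constant factor (Demaine et al. 2019). Makespan and total distance cannot always be minimized together in that model (Yu and LaValle 2013), but they can be simultaneously approximated on average in grid-like environments (Yu 2020). McManamon and Yu (2026) give makespan bounds on other graphs.

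Retrieval with few escorts is the subject of *puzzle-based storage*, introduced by Gue and Kim (2007). Later work treats several loads (Mirzaei, de Koster, and Zaerpour 2017), simultaneous movements (Bukchin and Raviv 2022), and ordered retrieval at full capacity (Zhang et al. 2026).

The closest work is Gozon and Yu (2024b). Their algorithm merges subsquares scale by scale, and one row or column serves as a shared highway for many merges. Our algorithm builds on that idea. It chooses the highways adaptively, merges by a factor that grows with $r/m$, and divides the work of every scale among the escorts. Sharing line moves also speeds up large Rubik's cubes (Demaine et al. 2011), and Caporrella and Leucci (2026) study sorting by line rotations. Moving tiles to a convenient place, permuting them, and undoing the preparation is a standard device (Kornhauser, Miller, and Spirakis 1984).

Our main lower bound uses the maximal inequality of Hardy and Littlewood (1930). Crippa and De Lellis (2008) used maximal functions, in a different way, to prove logarithmic lower bounds for mixing by flows. The form of $F$ resembles the external-memory sorting bound of Aggarwal and Vitter (1988).

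## 3 Preliminaries

Logarithms are to base two, and $\log^+x=\max(0,\log x)$.

### 3.1 The Generalized Sliding-Tile Puzzle

The board has cells $(y,x)$ with $1\le y,x\le m$, and row $1$ is at the top. There are $k\ge1$ escorts, and every other cell holds a tile. In one step, each tile stays or moves to an adjacent cell. No two tiles may end in the same cell. A tile may enter an occupied cell only if the occupant moves in the same direction.

Thus the moving tiles form disjoint straight trains, each headed by a different escort. We view the motion of a train as a *row jump* or *column jump* of its escort. Conversely, jumps on disjoint segments form a legal step, and every step can be reversed.

A plan has *makespan* $T$, the number of steps, and *total distance* $D$, the number of unit tile moves. If it makes $J$ jumps, then
$$J\le kT,\qquad D\le mJ. \tag{1}$$
In lower bounds, we execute the jumps of each step one after another. In upper bounds, we may ignore an escort by filling it with a dummy tile, since erasing a tile from a legal plan leaves a legal plan.

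### 3.2 Instances with Few Marked Tiles

Let $r\ge3$. An *$r$-tile instance* has at most $r$ marked tiles and is of one of two kinds.

- **Labeled.** All tiles are distinct. The goal is obtained by permuting the marked tiles among their cells. Every other tile must end where it began.
- **Colored.** The marked tiles, which may be distinct or share colors, and the escorts have arbitrary starts and goals. The other tiles, at least two in number, are interchangeable. This covers the variants of Gozon and Yu (2024b).

All results hold for both kinds. In a *random* instance, $k\le m$ escorts are placed arbitrarily and $r\le m^2/2$ uniformly chosen tiles are marked. The labeled goal is a uniformly random even permutation of them. The colored goal puts them in the first $r$ cells in row-major order.

Divide the board into $\ell\times\ell$ *blocks*, where $\ell=\lceil m/\sqrt r\rceil$, allowing incomplete blocks at the boundary. An instance is *$\delta$-spread* if at least $\delta r$ blocks contain the start of a tile that must travel distance at least $\delta m$.

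**Lemma 3.1.** *There is a constant $\delta>0$ such that, for sufficiently large $r$, a random $r$-tile instance is $\delta$-spread with probability $1-e^{-\Omega(r)}$.*

*Proof.* In the labeled case, first draw the permutation $\pi$ of $\{1,\dots,r\}$ and then the $r$ cells. With probability $1-e^{-\Omega(r)}$, it has at most $r/2$ fixed points, and hence at least $r/6$ disjoint pairs $(i,\pi(i))$. Reveal the start and goal cells of $\lfloor r/100\rfloor$ such pairs, one pair at a time. In the colored case, reveal that many starts.

At any time, blocks containing a revealed start cover at most $r\ell^2/100\le m^2/25$ cells. Revealed cells and escorts account for at most $m^2/100+m$ more. So, with conditional probability at least $1/10$, the next start lies in a new block and in the bottom quarter of the board. Its goal then lies in the top $\lceil m/2\rceil$ rows with conditional probability at least $2/5$. A Chernoff bound finishes the proof. ∎

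### 3.3 Feasibility and Known Makespan Bounds

We use the following result as a subroutine. It combines the upper bounds of Gozon and Yu (2024a), with surplus escorts ignored, and the classical parity criterion.

**Theorem 3.2** (Gozon and Yu 2024a; Wilson 1974). *On an $a\times b$ board with $a,b\ge3$ and $k\ge1$ escorts, every feasible instance can be solved in polynomial time with makespan $O(a+b+ab/k)$. If $k\ge2$, every instance is feasible. If $k=1$ and the escort starts and ends in the same cell, exactly the even permutations are feasible.*

## 4 Makespan and Distance Lower Bounds

The main result of this section is the following.

**Theorem 4.1.** *For each $\delta>0$ there is $c>0$ such that every plan for a $\delta$-spread $r$-tile instance satisfies*
$$J\ge c\,(r+m\log r),\qquad D\ge c\left(rm+m^2\log^+\frac{c\,m\sqrt r}{J}\right).$$
*In particular, its makespan is $\Omega\big(m+(r+m\log r)/k\big)$.*

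### 4.1 Proof Outline

A traveling tile passes through about $\log r$ distance scales between $\ell$ and $m$. Each scale alone requires $\Omega(m)$ jumps. We cannot simply add these costs, because one jump can carry tiles at many different scales.

Instead, we cut each tile's journey into *epochs*, in which both its horizontal and its vertical mileage double. To complete an epoch, a tile needs busy rows and busy columns near its start during the same time interval. In an interval of $\tau$ jumps, only about a $\tau/m$ fraction of the rows can be near busy rows, and likewise for columns. Because the tiles are scattered in two dimensions, only about a $(\tau/m)^2$ fraction of them have both. The square makes the number of short epochs summable over all durations. An average tile therefore completes only $O(J/m)$ epochs.

We carry this out inside one box and then sum over boxes.

### 4.2 The Bound for One Box

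**Lemma 4.2.** *Let a box consist of $\nu\times\nu$ blocks of side $\ell$, and put $L=\nu\ell$. Suppose that $q\ge1$ tiles start in distinct blocks of the box, and each makes at least $L$ moves. Let $M$ be the number of jumps that perform one of the first $L$ moves of one of these tiles. Then*
$$M=\Omega\left(\frac{q}{\nu^2}\,L\log\nu\right).$$

*Proof.* Number these jumps $1,\dots,M$ in order and use the numbers as time. Follow each tile only through its first $L$ moves. Note that $M\ge L$.

**Busy bands.** The box determines $\nu$ row bands and $\nu$ column bands, each of width $\ell$. For a time interval $I$ and a row band $i$, define
$$f_I(i)=\max_{u\ge\ell}\ \frac{\#\{\text{row jumps in }I\text{ on rows within distance }u\text{ of band }i\}}{u},$$
where $u$ is an integer. Define $g_I(j)$ in the same way for column bands. For every $\lambda>0$,
$$\frac{\#\{i:f_I(i)\ge\lambda\}}{\nu}\le\frac{6|I|}{\lambda L}, \tag{2}$$
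and the same holds for $g_I$.

This is the Hardy–Littlewood inequality, whose proof we recall. Each band counted in (2) lies in an interval of at most $3u$ rows carrying at least $\lambda u$ jumps, for some $u$. A minimal subfamily of these intervals with the same union covers each row at most twice. The union therefore has at most $6|I|/\lambda$ rows. Dividing by $L$ gives (2).

**Epochs.** Fix a tile starting in block $(i,j)$. Let $h(t)$ be $\ell$ plus its number of horizontal moves up to time $t$. Let $v(t)$ be $\ell$ plus its number of vertical moves. Put $t_0=0$, and let $t_p$ be the first time at which both
$$h(t_p)\ge2h(t_{p-1})\quad\text{and}\quad v(t_p)\ge2v(t_{p-1}),$$
as long as such a time exists. The interval $(t_{p-1},t_p]$ is an *epoch*, and its *skew* is $z_p=\log(h(t_p)/v(t_p))$. Put $z_0=0$ and $z_*=\log(h(M)/v(M))$.

In an epoch, one of $h,v$ exactly doubles, so $\log(hv)$ grows by $2+|z_p-z_{p-1}|$. After the last time $t_p$, one of them less than doubles, so $\log(hv)$ grows by at most $2+|z_*-z_p|$. Overall, $hv$ grows from $\ell^2$ to at least $\ell L$. Hence
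$$\log\nu\le 2+|z_*|+\sum_{p\ge1}(2+2|z_p|). \tag{3}$$

During epoch $p$, the tile makes at least $h(t_p)/2$ horizontal moves, all within $v(t_p)$ rows of its start. The transposed statement also holds. So every interval $I$ containing the epoch satisfies
$$f_I(i)\ge2^{z_p-1},\qquad g_I(j)\ge2^{-z_p-1}. \tag{4}$$

**Counting epochs.** Fix an integer $a\ge0$ and a power of two $\tau$ with $1\le\tau<2M$. Write $\theta=\tau/L$. We count, over all $q$ tiles, the epochs with $a\le z_p<a+1$ and duration in $(\tau/2,\tau]$.

Each lies in a window $I=(w\tau,(w+2)\tau]$ with integer $0\le w<M/\tau$. There are at most $3M/\tau$ windows, and a tile has at most four such epochs in one window. By (2) and (4), the row band of such a tile belongs to a set containing at most a $24\theta2^{-a}$ fraction of the bands. Its column band belongs to a set containing at most a $48\theta2^a$ fraction. Both sets depend only on $I$ and $a$.

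The tiles start in distinct blocks, so the two fractions multiply. The number of epochs being counted is therefore
$$O\left(\frac{\nu^2M}{L}\cdot\frac{\min(1,\theta2^{-a})\,\min(1,\theta2^a)}{\theta}\right).$$
The last factor equals $\theta$ for $\theta\le2^{-a}$, equals $2^{-a}$ for $2^{-a}\le\theta\le2^a$, and equals $1/\theta$ for $\theta\ge2^a$. Its sum over the powers of two $\tau$ is $O((a+1)2^{-a})$. Negative skews are symmetric. Consequently,
$$\sum_{\text{tiles}}\ \sum_{p\ge1}(2+2|z_p|)=O\left(\frac{\nu^2M}{L}\sum_{a\ge0}(a+1)^22^{-a}\right)=O\left(\frac{\nu^2M}{L}\right).$$

**The final skew.** If $z_*\ge a\ge1$, then $h(M)\ge2\ell$, so the tile makes at least $h(M)/2$ horizontal moves. Thus $f_{(0,M]}(i)\ge2^{a-1}$. By (2) and symmetry, at most $24\cdot2^{-a}\nu^2M/L$ tiles have $|z_*|\ge a$. Summing over integers $a\ge1$ gives
$$\sum_{\text{tiles}}|z_*|\le q+24\nu^2M/L.$$

Now sum (3) over the tiles. Since $q\le\nu^2\le\nu^2M/L$, we obtain $q\log\nu=O(\nu^2M/L)$. ∎

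### 4.3 Summing over Boxes

*Proof of Theorem 4.1.* Choose at least $\delta r$ tiles in distinct blocks, each of which must travel distance $\delta m$ or more. Then $T,J\ge\delta m$ and $D\ge\delta^2rm$. By (1), $J\ge\delta^2r$.

Let $\nu\ge2$ be an integer with $L=\nu\ell\le\delta m$. Group the blocks into boxes of $\nu\times\nu$ blocks, letting boxes overhang the board. Let $M_B$ be the number in Lemma 4.2 for the chosen tiles of box $B$. Since $r\ell^2\ge m^2$,
$$\sum_BM_B=\Omega\left(\frac{\delta rL\log\nu}{\nu^2}\right)=\Omega\left(\frac{\delta m^2\log\nu}{L}\right).$$

A jump counts toward $M_B$ only if it passes within distance $L$ of $B$. A jump moving $w$ tiles thus counts for $O(1+w/L)$ boxes, and $\sum_BM_B=O(J+D/L)$. So, for some $c_0>0$ depending only on $\delta$,
$$D+LJ\ge c_0m^2\log\nu. \tag{5}$$

For the bound on $J$, take $\nu=\lfloor\delta m/\ell\rfloor\ge\lfloor\delta\sqrt r/2\rfloor$. The left side of (5) is $O(mJ)$, so $J=\Omega(m\log r)$ once $r$ exceeds a constant. For smaller $r$, use $J\ge\delta m$.

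For the bound on $D$, put $\gamma=\min(\delta^2/2,c_0/4)$ and $\nu=\lfloor\gamma m\sqrt r/J\rfloor$. Since $\ell\le2m/\sqrt r$, we have $LJ\le2\gamma m^2\le c_0m^2/2$. Since $J\ge\delta m$, we also have $L\le\delta m$. If $\nu\ge2$, then (5) gives $D\ge(c_0/2)m^2\log\nu$. If $\nu<2$, the logarithmic term in the theorem vanishes for $c\le\gamma/2$. ∎

The proof uses only that the chosen tiles travel far. It applies equally to retrieving scattered tiles from the middle of the board, even if every boundary cell is an exit.

### 4.4 A Stronger Worst-Case Bound above $r=m$

When $r$ exceeds $m$, a second obstruction appears: a short piece of a line can hold only a few tiles.

**Theorem 4.3.** *For $k\le m$ and $m\le r\le m^{3/2}$, there are feasible $r$-tile instances of both kinds for which every plan has makespan $\Omega(m)$ and*
$$J=\Omega\left(\frac{r\log m}{\log(r/m)+\log\log m}\right).$$

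*Proof.* Let $m$ be large and $K=\lfloor r/m\rfloor$. Take $2\lfloor m/16\rfloor$ consecutive rows just below the middle of the board, and in them the cells with $0\le x-y<K$. This thick diagonal holds an even number $q=\Theta(r)$ of tiles, with $q\le r/8$ and at most $K$ in each row or column.

In the labeled case, exchange each with the tile $\lfloor m/2\rfloor$ rows above it. In the colored case, send them to the first $q$ cells. Put the escorts elsewhere. We follow only the $q$ diagonal tiles. Each makes at least $m/4$ moves, so $J\ge q/4$.

Let $L$ range over the $H=\Theta(\log m)$ powers of two in $[K,m/8]$. A tile is in *stage $L$* while its number of completed moves lies in $[L,2L)$. Give weight $1/L$ to each move made from stage $L$. The total weight is $qH$. We show that horizontal moves have total weight $O(J\log(KH))$. Vertical moves are symmetric, so this proves the theorem.

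Let $a_y$ be the number of jumps on row $y$. Let $P_L(y)$ be the largest number of stage-$L$ tiles ever present together on that row. Let $w_L(y)$ be the weight of their horizontal moves on it.

A stage-$L$ tile satisfies $-2L<x-y<K+2L$, so $P_L(y)\le5L$. It is also fewer than $2L$ rows from its start, so at most $4KL$ tiles ever visit row $y$ in stage $L$. Each tile has total weight one in that stage. Therefore
$$w_L(y)\le\frac{a_yP_L(y)}{L}\le5a_y,\qquad w_L(y)\le4KL. \tag{6}$$

We next claim that
$$\sum_yP_L(y)^2=O(KLJ). \tag{7}$$
An *arrival* occurs when a tile joins the stage-$L$ population of a row. Its *value* is the size of that population just after the jump. A jump that raises a row's record population from $p$ to $p'$ causes at least $p'-p$ arrivals of value $p'$, and $p'^2-p^2\le2p'(p'-p)$. So the left side of (7) is at most twice the total value of all arrivals.

There are $q$ arrivals caused by entering stage $L$, each of value at most $5L$. All others are caused by column jumps. The arrivals of one column jump occur in distinct rows among at most $5L$ consecutive rows. Stage-$L$ tiles on those rows started within a range of $9L$ rows, so these arrivals have total value at most $9KL$. The total is at most $5Lq+9KLJ$, which proves (7).

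Split the pairs $(y,L)$ into three groups. By (6), those with $L\le a_y/K$ contribute at most $8J$. Those with $a_y/K<L\le KHa_y$ contribute $O(J\log(KH))$. For the remaining pairs, Cauchy–Schwarz and (7) give
$$\sum\frac{a_yP_L(y)}{L}\le\left(\sum\frac{a_y^2}{L}\right)^{1/2}\left(\sum\frac{P_L(y)^2}{L}\right)^{1/2}\le\sqrt{\frac{2J}{KH}}\cdot O\big(\sqrt{HKJ}\big)=O(J).$$
The three groups together have weight $O(J\log(KH))$. ∎

## 5 Makespan and Distance Upper Bounds

We prove the following two theorems together. Both plans can be computed in polynomial time.

**Theorem 5.1.** *Every feasible $r$-tile instance on an $m\times m$ board with $k\ge1$ escorts has a plan of makespan $O(m+F(m,r)/k)$.*

**Theorem 5.2.** *Let $k\le\sqrt r$, $r\le m$, and $T\ge m+(m\log r)/k$. Every feasible $r$-tile instance has a plan of makespan $O(T)$ and total distance*
$$O\left(rm+m^2\log^+\frac{m\sqrt r}{kT}\right).$$

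### 5.1 Upper Bounds: Outline

We may assume that $m$ is large, $k\le m/8$, and $r\le10^{-4}m^2$. Otherwise Theorem 5.1 follows from Theorem 3.2. In Theorem 5.2, the last two conditions hold for large $m$.

The escorts are *parked* if they occupy $(1,1),\dots,(k,k)$, or the mirror image of these cells at another corner. Parking takes $2k$ jumps. To fill $(e,e)$, take an escort $(y,x)$ that is not yet parked, ignoring the other unparked ones. If $x\ge y$, move it along its row to column $e$ and then along that column. If $x<y$, use the transposed route. Neither route meets $(1,1),\dots,(e-1,e-1)$.

To *perform* a permutation of some tiles is to permute them among their cells while restoring everything else. Legality does not depend on labels. So we can perform a permutation by running any plan, performing the same permutation of tiles in the resulting configuration, and running the plan backward. We call this *conjugation*. It reduces our task to gathering tiles into a small rectangle.

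**Lemma 5.3.** *With the escorts parked, any even permutation of tiles in an $a\times b$ rectangle can be performed in $O(a+b+ab/k)$ steps with total distance $O(mab)$. If $k\ge2$, the same holds for odd permutations.*

*Proof.* Enlarge the rectangle so that $a,b\ge3$, and use only $k'=\min(k,a,b)$ escorts. One step takes them along their rows to distinct columns of the rectangle. A second takes them into it. Tiles move by at most two cells, so we can apply Theorem 3.2 in the rectangle enlarged by two on each side within the board. Then reverse the two steps. There are $k'\cdot O(a+b+ab/k')=O(ab)$ jumps. ∎

We first gather tiles that lie on a sublattice, by moving them from rows to fewer columns, then to still fewer rows, and so on. A constant number of such gatherings then handles any instance.

### 5.2 A Grid of Tokens

Park the escorts at the top left. Let $N$ be even and $y_0,x_0\ge k$. Call the cells $(y_0+2i,x_0+2j)$, $1\le i,j\le N$, *sites*. Some tiles on sites are designated *tokens*. A site holding any other tile is *vacant*.

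The sites form an $N\times N$ grid. Its rows $2i-1$ and $2i$ form a *lane*. A *row operation* in a lane does one of two things:

- It shifts all tokens in an interval of one row by one site, provided the site just ahead of the interval is vacant.
- It moves one token to the adjacent site in the other row of the lane, provided that site is vacant.

Column lanes and column operations are defined by transposition. A *round* consists of at most $k$ row operations in distinct lanes, or at most $k$ column operations in distinct lanes.

**Lemma 5.4.** *A round can be executed in $O(1)$ steps, with distance $O(m)$ per operation. If one escort executes consecutive operations in the same lane, the later one costs only distance $O(1+w)$, where $w$ is its length plus its distance from the earlier one.*

*Proof.* The board row between the two site rows of a lane contains no token. Call it the *service row*. An escort can travel along it freely.

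To advance an interval by one cell, the escort goes along the service row, steps into the cell just ahead of the interval, jumps to the interval's rear, and steps out. Doing this twice advances the interval by one site. A single token is moved between the two site rows in the same way, using the token-free board column on its left. These moves stay within the lane's three board rows, so different lanes do not interfere.

Escort $e$ changes lanes through board column $e$, which contains no token. First, all escorts that must change lanes return along their service rows to their own columns. Then they jump along those columns at the same time. Idle escorts go to their parking cells, which lie above all lanes. All escorts return to their parking cells between row rounds and column rounds. The distance bounds follow because total distance equals the total length of the jumps. ∎

### 5.3 Gathering the Tokens

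In this subsection, rows and columns are those of the token grid.

**Lemma 5.5.** *Suppose at most $s$ tokens lie on at most $n\le N/2$ even rows, with at most $\Lambda$ on each. Let $n'$ be an integer with $\max(2,8s/N)\le n'\le N$, and put $\Lambda'=\max(2n,\lceil8s/n'\rceil)$. The tokens can be moved onto at most $n'$ even columns, with at most $\Lambda'$ on each, using $O(nN/n'+s)$ operations in*
$$O\left(\frac{nN/n'+s}{k}+\frac N{n'}+\Lambda+\Lambda'\right)$$
*rounds.*

*Proof.* Put $W=2\lceil2N/n'\rceil$, and note that $\Lambda'\le N$. A column lane holds at most $2n\le\Lambda'$ tokens. From left to right, greedily group the column lanes into *strips* of width at most $W$ holding at most $\Lambda'$ tokens.

Each strip except the last either has width $W$ or, together with the next strip, holds more than $\Lambda'$ tokens. So there are at most $N/W+2s/\Lambda'+1\le n'$ strips. We move the tokens of each strip to its last column, which is even.

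**Packing.** For an occupied row $y$, row $y-1$ is empty. In each strip, assign the tokens of row $y$, in order, to the rightmost sites of row $y-1$. Each target lies between $0$ and $W-1$ columns to the right of its token.

Repeat the following $W$ times: lift every token that is directly below its target, and then shift all remaining tokens of row $y$ one site to the right. This shift is a single operation shared by all strips. It is legal because each remaining token has its target further right.

A row needs at most $W+\Lambda$ operations, and all rows together need at most $nW+s$. Give an unprocessed row to each escort as it becomes free. This takes $O((nW+s)/k+W+\Lambda)$ rounds. The tokens now form horizontal trains, each ending in the last column of its strip.

**Turning.** To insert the next token of a train into that column, first vacate the crossing site. This takes one column operation, which shifts the tokens from the crossing toward the nearest vacant site of the column. Such a site exists because the strip has at most $N$ tokens and one is still outside the column. Then shift the rest of the train one site to the right. Neither operation disturbs the uninserted part of another train.

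Represent each insertion by an edge between its row and its column. The resulting multigraph has at most $s$ edges and maximum degree at most $\max(\Lambda,\Lambda')$. Greedy edge coloring splits it into $O(\Lambda+\Lambda')$ matchings, and hence into $O(s/k+\Lambda+\Lambda')$ matchings of size at most $k$. Each of these takes two rounds. ∎

We call an application of Lemma 5.5, or of its transpose, a *phase*.

**Lemma 5.6.** *Let $3\le s\le N^2/100$. At most $s$ tokens on even rows can be gathered into a rectangle of area $O(N+s)$ in $O(N+F(N,s)/k)$ rounds.*

*Proof.* Put $K=2+\lceil8s/N\rceil$, so that $4K\le N$. Let $p\ge1$ be least with $K^p\ge\min(s,N/2)$. Use $p-1$ phases to reduce the number of occupied lines to at most $K^{p-1},K^{p-2},\dots,K$.

In each phase, the first term in Lemma 5.5 is $O(KN/k)$. The initial $\Lambda$ is at most $N$. The other terms form geometric series with sum $O(N+s/K)=O(N)$. So the phases take $O(N+pKN/k)=O(N+F(N,s)/k)$ rounds.

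By symmetry, suppose the tokens now lie on $K$ even rows. Repeat the following $N$ times. At most $s/N\le K$ columns are full, so assign to these rows distinct non-full columns among the first $2K$ even columns. Vacate each assigned crossing by a column operation. Then, in each row, shift everything to the right of its crossing one site to the left.

Every token beyond column $4K$ moves left in each repetition. All tokens therefore end in the first $4K$ columns, after $O(N\lceil K/k\rceil)$ further rounds. ∎

Shifting a whole row saves time but moves many other tiles. The next lemma uses such shifts only when the time budget requires them.

**Lemma 5.7.** *Let $3\le s\le N$, $s=O(r)$, and $N\ge m/3$, with $r,k,T$ as in Theorem 5.2. At most $s$ tokens on even rows can be gathered into $s$ consecutive sites within the makespan and distance bounds of that theorem.*

*Proof.* Define a *frugal phase* of even width $W$ as follows. Use strips of width $W$, except possibly the last. No load limit is needed, since $s\le N$. Pack each nonempty row of each strip separately. To do so, lift its tokens and push the leftmost one to the right as a train that absorbs each token it meets. Then turn as in Lemma 5.5.

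If there are $n$ occupied rows, a frugal phase makes $O(\min(sW,nN)+s)$ operations. Packing one row takes at most $2N$ of them. The phase therefore takes $O(\min(sW,nN)/k+N)$ rounds.

Its total distance is $O(ms)$. Indeed, by Lemma 5.4, successive pushes of a train cost distance proportional to its length, and each token is pushed fewer than $W$ times. The first push of each train and the other $O(s)$ operations cost $O(m)$ each.

Put $Q=kT$, so $Q\ge m$. Proceed in three steps.

1. Run a frugal phase with $W=\min(N,2\lceil Q/s\rceil)$. It takes $O(T)$ rounds and leaves at most $1+Ns/Q$ occupied lines.
2. While the number $n$ of occupied lines exceeds $CQ/m$, run an ordinary phase with $n'=\lceil n/2\rceil$. Here $C\ge16$ is a sufficiently large constant.
3. Run a frugal phase with $W=N$. It takes $O(T)$ rounds and leaves one occupied line. Pack that line as a single train, in $O(N)$ rounds and distance $O(ms)$.

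If $m\sqrt r\le2Q$, then $1+Ns/Q=O(Q/m)$, so the second step is empty. Otherwise it has $O(\log(m\sqrt r/Q))$ phases. Each makes $O(m)$ operations and so has distance $O(m^2)$. Summing the geometric terms as in Lemma 5.6, they take $O(m+(m\log r)/k)=O(T)$ rounds in total. ∎

### 5.4 Upper Bounds for Full Instances

*Proof of Theorems 5.1 and 5.2.* For a labeled instance, conjugation lets us assume that the escorts are parked.

For a colored instance, park the escorts in both the start and the goal; the second parking will be reversed at the end. Assign goals so that the tile on each cell that is unmarked in both configurations stays there. If necessary, exchange the goals of two interchangeable tiles to make the permutation even. This gives a labeled instance with at most $2r+2$ marked tiles. Replacing $r$ by $2r+2$, and $T$ by a constant multiple, affects only constants. Parking costs $O(m)$ steps and distance $O(km)$, which is within the required bounds.

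Let $Z$ be a central square of side $4\lceil\sqrt{r+2}\,\rceil\le m/2$. By Lemma 5.3 and conjugation, it suffices to bring all marked tiles into $Z$.

With the escorts at the top left, call the cells with $y,x\ge k+7$ the *working area*. It contains $Z$. Divide it into $16$ classes according to $(y\bmod4,\ x\bmod4)$. Let $N$ be the largest even integer with $2N\le m-k-3$, so $N\ge m/3$. For each class, place the token grid so that its last site is the bottom-right cell of the class. Then $k\le y_0,x_0<k+7$, and every cell of the class is a site on an even row.

Process the classes one at a time. Let $X$ be the marked tiles of the class outside $Z$. The class has at least $r+2$ cells in $Z$. Among their tiles, choose a set $Y$ of $|X|$ unmarked ones and two further ones. Make these two tiles and $X\cup Y$ the tokens.

Gather the tokens by Lemma 5.6, with $s=2r+2$, and park the escorts. By Lemma 5.3, exchange $X$ with $Y$, also exchanging the two further tiles if parity requires it. Then reverse the gathering. The tiles of $X$ are now in $Z$, no marked tile has left $Z$, and all non-tokens are restored. This takes $O(m+F/k)$ steps.

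Repeat the construction, mirrored, at the other three corners. The escorts move to an adjacent corner in one step, without touching $Z$. These transfers move each tile by at most three cells in total. So each marked tile still outside $Z$ lies in the working area when the corner initially farthest from it is processed. After $64$ class exchanges, all marked tiles are in $Z$. This proves Theorem 5.1.

For Theorem 5.2, split each $X$ into $O(1)$ parts so that each exchange involves at most $s=\min(2r+2,N)$ tokens. Gather them by Lemma 5.7. Every application of Lemma 5.3 is now to a rectangle of area $O(r)$, and so takes $O(m)$ steps and distance $O(rm)$. ∎

Table 1 follows from Theorem 5.1, Lemma 3.1, and Theorems 4.1 and 4.3. For bounded $r$, a cycle of three distant tiles gives the worst-case lower bound. Substituting $J\le kT$ in Theorem 4.1 shows that Theorem 5.2 is tight on spread instances, up to constant factors in $T$ and $D$.

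**Corollary 5.8.** *Let $k=1$ and $r=\lfloor m^{2/3}\rfloor$. With high probability, a random $r$-tile instance has minimum makespan $\Theta(m\log m)$ and minimum total distance $\Theta(m^{5/3})$. Yet every plan has makespan $\Omega(m^{4/3})$ or total distance $\Omega(m^2)$.*

*Proof.* The instance is spread by Lemma 3.1. The two optima follow from Theorems 4.1 and 5.1, and from Theorem 5.2 with $T=3m\sqrt r$. If a plan has makespan at most $cm\sqrt r/2$, Theorem 4.1 gives $D\ge cm^2$. ∎

## 6 Conclusion and Discussion

Moving $r\le m$ scattered tiles across a full square board takes $\Theta(m\log r)$ escort jumps. The logarithm is the cost of aligning the tiles so that they can share moves, and no scheduling avoids it. It disappears once $r\ge m^{1+\varepsilon}$. For $k\le\sqrt r$ and $r\le m$, sharing also costs distance: below makespan about $m\sqrt r/k$, each further constant-factor speedup costs order $m^2$ tile moves.

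The bounds are not tight everywhere. The worst-case makespan is determined only within $O(\log\log m)$ when $r/m$ tends to infinity more slowly than every power of $\log m$. For random instances with $m\ll r\le m^{1+o(1)}$, we place the number of jumps only between $\Omega(r+m\log r)$ and $O(F)$. Other open questions are the trade-off with distance for $r>m$, and the corresponding bounds for elongated and higher-dimensional boards.
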